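\documentclass[pre,onecolumn,10pt,aps]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Integrated information in the lattice Ising model:\\ critical scaling and the effect of a surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean field models suggest that integrated information diverges at critical points, and that its rate of divergence marks the boundary of an integrated system. These models have no geometry. Here we treat the nearest-neighbour ferromagnetic kinetic Ising model in zero field. Integrated information $\varphi$ is taken to be the least Wasserstein distance between the long-time distributions of the intact and the bipartitioned system, where a bipartition removes the couplings that cross it. In every dimension $d\ge2$ we prove that $\varphi$ is finite away from the critical coupling $J_c$ and diverges as $J\downarrow J_c$. In two dimensions we determine $\varphi$ up to constant factors for every connected mechanism in the plane, in a torus, and in a band with free surfaces: it is of order $\min(r,|J-J_c|^{-1})^{7/8}$, where $r$ is the depth of the mechanism below the surface, or the side of the torus. A critical torus of $N$ units therefore has $\varphi$ of order $N^{7/16}$. A band, taken as a whole, has bounded $\varphi$ even at criticality, while the integration of its interior diverges.
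\end{abstract}

\maketitle

\section{Introduction}

Organisms and nervous systems occupy space. Their components interact mostly with nearby components, and they end at a surface. Integrated information theory (IIT, \cite{IIT}) asks to what extent such a collection acts as one thing. It answers by splitting the collection in the least damaging way and measuring how much its behaviour changes. The result is the integrated information $\varphi$.

Aguilera and Di Paolo \cite{AD} asked how $\varphi$ behaves in very large systems. In kinetic Ising models made of homogeneous, infinite-range regions, they found that it is bounded for most parameters and diverges like $(J-J_c)^{-1/2}$ as a critical point is approached from the ordered side. They made two proposals: a system whose integration is to grow with its size must stay near criticality, and its boundary can be located by comparing the rates at which different subsets diverge. Three features of spatially extended systems lie outside their calculation.
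\begin{itemize}
\item \textbf{Fluctuations}. In mean field theory the units are independent, and the Wasserstein distance that defines $\varphi$ is a sum of differences of means. On a lattice it is an optimal transport cost between two strongly correlated fields, whose means may all be zero.
\item \textbf{Size}. The divergence is obtained for an infinite system. It does not say how much integration $N$ units attain.
\item \textbf{Surfaces}. An infinite-range region has no outermost units. Since $\varphi$ is a minimum over partitions, a few such units could determine its value for the whole system.
\end{itemize}

Later evidence connecting integration with criticality comes from infinite-range models \cite{Ag} and from simulations \cite{Popiel,Mediano}. There are general upper bounds for the measures of IIT 4.0 \cite{ZT}, and specially constructed networks on which they grow without bound \cite{Mayeux}. On the planar Ising lattice, observational quantities such as multi-information and transfer entropy have been studied \cite{EA,Barnett}. To our knowledge, no critical exponent of integrated information has been established for a short-range model.

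We use the measure of \cite{AD} in its long-time limit, with two conventions. A partition sets the severed couplings to zero, which is the form in which \cite{AD} computes with it, and the same partition applies to present and future states. Section~\ref{sec:model} gives the definitions. We then treat three situations.
\begin{itemize}
\item On $\Z^d$, for every $d\ge2$, integrated information is finite for $J\ne J_c$ and diverges as $J\downarrow J_c$ (Theorem~\ref{thm:d}).
\item In two dimensions it diverges like $|J-J_c|^{-7/8}$ on both sides of the transition, and grows like $N^{7/16}$ on a critical torus (Theorem~\ref{thm:main}).
\item In a two-dimensional band with free surfaces, the same theorem shows that the integration of a mechanism is limited by its depth. The whole band has bounded integration even at $J_c$, and its most integrated mechanisms then keep a macroscopic distance from the surface (Corollary~\ref{cor}).
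\end{itemize}

The planar proof builds on the near-critical theory of the random-cluster model \cite{DGP,DM}, in particular on the mixing rate of Duminil-Copin and Manolescu \cite{DM}. Scale-by-scale bounds on the covariance of an edge with an event appear in \cite{DM,Feng}. What is needed here, and supplied below, is a sharp bound for all Lipschitz functions of the spins, a matching lower bound valid for all partitions, and a lattice estimate of the mixing rate at a free surface. The exponent $2$ in that estimate is the one predicted by boundary conformal field theory \cite{Cardy}.

\section{Model}
\label{sec:model}

\subsection{Lattice kinetic Ising model}

Units $s_i=\pm1$ sit on the vertices of a graph and are updated in parallel:
\begin{equation}
p(s_i(t)\,|\,s(t-1))=\frac{e^{s_i(t)h_i(t)}}{2\cosh h_i(t)},\qquad h_i(t)=J\sum_{j\sim i}s_j(t-1),\qquad J>0 .
\end{equation}
The graph is $\Z^d$, the torus $(\Z/L\Z)^2$, or the band $(\Z/L\Z)\times\{1,\dots,L\}$, with $L\ge4$ even. The first and last rows of the band are its surfaces. The \emph{depth} of a vertex $(x_1,x_2)$ of the band is $\min(x_2,L+1-x_2)$. On the torus every vertex has depth $L$. On $\Z^2$ we set both $L$ and the depth to $\infty$.

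The initial state is $s_i=+1$ for all $i$. By monotonicity the law of $s(\tau)$ converges as $\tau\to\infty$, and we call the limit $\pi$. On a finite graph it does not depend on the initial state.

\subsection{Integrated information $\varphi$}

A \emph{mechanism} $\M$ is a connected set of at least two units, finite or infinite. Its depth $r(\M)$ is the least depth of its units. A \emph{cut} divides $\M$ into two nonempty blocks and sets the couplings between them to zero. As in \cite{AD}, the units outside $\M$ and their couplings to $\M$ keep working. If $\pi^{cut}$ is the long-time law of the cut system, then
\begin{equation}
\varphi_\M=\inf_{cut}D(\pi,\pi^{cut}).
\end{equation}
Here $D$ is the Wasserstein distance: the least expected number of differing units over all couplings of the two laws. By Kantorovich duality it equals $\sup_F|\pi(F)-\pi^{cut}(F)|$. The supremum runs over \emph{Lipschitz} functions, by which we mean functions of finitely many units that change by at most $1$ when one unit flips.

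Two comments relate this to \cite{AD}. First, a cut is introduced there by feeding white noise into the severed connections, and is then evaluated by zeroing them. The two operations agree in their mean field limit but not on a lattice. Our results concern zeroing, except that Theorem~\ref{thm:d}(a) covers both. Second, \cite{AD} allows different partitions of present and future states. On a bipartite lattice this would make $\varphi$ vanish trivially, since grouping even present units with odd future units severs nothing.

\subsection{Integrated information in the lattice model}

Write $\sigma_e=\sigma_x\sigma_y$ for an edge $e=\{x,y\}$. Let $\mu=\av{\cdot}$ be the Gibbs measure with weight $\exp(J\sum_e\sigma_e)$, taken in the plus state on $\Z^d$, and define $\mu^{cut}$ likewise. We use the Griffiths, FKG, GHS and Lebowitz inequalities \cite{FV,GHS,Leb} and the random-cluster representation \cite{Gr}. For observables invariant under a global flip, a box with plus boundary is equivalent to the zero-field model in which that boundary is merged into one vertex. Finite-graph inequalities for such observables therefore pass to the plus state.

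The dynamics splits into two independent chains, each of which resamples the even and odd sublattices in turn from their conditional Gibbs laws. Hence $\pi$ is the product of the even and odd marginals of $\mu$. (On $\Z^d$ the limit of each chain is squeezed between the plus state, which is invariant, and the measures on boxes with plus boundary.) The same holds after a cut. Consequently
\begin{equation}
\sup_{F\text{ on one sublattice}}|\mu(F)-\mu^{cut}(F)|\;\le\;D(\pi,\pi^{cut})\;\le\;\sup_F|\mu(F)-\mu^{cut}(F)|,
\label{eq:sandwich}
\end{equation}
with $F$ Lipschitz. For the upper bound, take the even and odd parts from two independent copies of an optimal coupling of $\mu$ and $\mu^{cut}$.

Put $p=1-e^{-2J}$ and $u_e=(1+\sigma_e)/2$. If a cut removes a finite set $E$ of edges, then
\begin{equation}
\mu^{cut}(F)-\mu(F)=\frac{\Cov(F,w)}{\av{w}},\qquad w=\prod_{e\in E}(1-pu_e).
\label{eq:reweight}
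\end{equation}
Call $F$ \emph{ferromagnetic} if its expectation is nondecreasing in every coupling. Removing a single edge $e$ lowers this expectation by $\tanh J\,\Cov(F,\sigma_e)/(1-\av{\sigma_e}\tanh J)$, and further removals lower it further. So for every cut, and every edge $e$ that it severs,
\begin{equation}
\mu(F)-\mu^{cut}(F)\ge\tanh J\;\Cov(F,\sigma_e)\qquad\text{if $F$ is ferromagnetic.}
\label{eq:allcuts}
\end{equation}
Every cut severs some edge, because $\M$ is connected.

Products of spins are ferromagnetic by Griffiths' inequality. So is $\psi(S_U)$, where $S_U=\sum_{x\in U}\sigma_x$ and $\psi$ is even and convex. Indeed, given the random-cluster configuration, $S_U$ is a sum of cluster contributions with independent signs. Joining two clusters replaces $\pm a\pm b$ by $\pm(a+b)$, with $a,b\ge0$. This cannot lower the mean of $\psi$, since averaging over the other signs leaves an even convex function. The conditional mean is thus increasing in the configuration, whose law increases with the couplings.

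\section{Results}

\subsection{Integrated information in a homogeneous lattice}

On $\Z^d$ let $m=\av{\sigma_0}$ and $\chi=\sum_x\Cov(\sigma_0,\sigma_x)$, and let $J_c$ be the critical coupling.

\begin{theorem}
\label{thm:d}
Let $d\ge2$ and let $\M$ be any mechanism in $\Z^d$, for example the whole lattice.

(a) For $J\ne J_c$ we have $\varphi_\M\le\chi/(1-m^2)<\infty$. This also holds if cuts inject white noise.

(b) For $J>J_c$,
\begin{equation}
\varphi_\M\ge\frac{\tanh J}{2dJ}\cdot\frac{1-m^2}{m}.
\end{equation}
In particular $\varphi_\M\to\infty$ as $J\downarrow J_c$.
\end{theorem}

\begin{proof}
We use three known results. For $J\neq J_c$, $\Cov(\sigma_0,\sigma_x)$ decays exponentially in $|x|$ \cite{ABF,DGR}. The magnetization tends to zero as $J\downarrow J_c$ \cite{Yang,AF,ADS}. For $J_c<J_1<J_2$,
\begin{equation}
m(J_2)^2-m(J_1)^2\ge\int_{J_1}^{J_2}\frac2J\,(1-m(J)^2)\,dJ ,
\label{eq:DT}
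\end{equation}
by \cite[Sec.~2.4]{DT} in the limit of zero field.

(a) Cut one unit $v$ from the rest of $\M$. Run four systems with the same random numbers: the intact one, the cut one, and two with $s_v$ clamped to $+1$ and $-1$. Away from $v$ the first two stay between the last two, whatever signal in $[-1,1]$ replaces the severed inputs. Letting $\tau\to\infty$,
\[
D(\pi,\pi^{cut})\le1+\frac12\sum_{x\ne v}\big(\av{\sigma_x|\sigma_v=1}-\av{\sigma_x|\sigma_v=-1}\big)=\frac{\chi}{1-m^2}.
\]

(b) The laws $\pi$ and $\mu$ have the same one-site marginals. Apply Eq.~\eqref{eq:allcuts} to each $\sigma_x/2$ and sum over $x$. By lattice symmetry, every cut satisfies
\[
D(\pi,\pi^{cut})\ge\frac{\tanh J}{2d}\,\Sigma,\qquad\Sigma=\sum_e\Cov(\sigma_0,\sigma_e).
\]
In view of Eq.~\eqref{eq:DT}, it suffices to show that $m(J+\epsilon)\le m(J)+\epsilon\Sigma+o(\epsilon)$.

Let $m_n$ be the magnetization at the origin when the boundary of $[-n,n]^d$ is fixed to $+1$. By GHS, fixing spins to $+1$ can only lower truncated pair correlations. Fixing the boundary spins one at a time therefore gives $m_n(J)-m(J)\le Ce^{-cn}$. GHS also bounds the covariance of $\sigma_0$ with $\sigma_a\sigma_b$ in this box by the infinite-volume quantity $\Cov(\sigma_0,\sigma_a)+\Cov(\sigma_0,\sigma_b)$. So $m_n'(J)\to\Sigma$ by dominated convergence. Since $|m_n''|\le Cn^{2d}$,
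\[
m(J+\epsilon)\le m_n(J+\epsilon)\le m(J)+Ce^{-cn}+\epsilon\,m_n'(J)+C\epsilon^2n^{2d}.
\]
Take $n=\lceil\log^2\epsilon\rceil$.
\end{proof}

\subsection{The scaling of integrated information in two dimensions}

From now on $d=2$, so $J_c=\frac12\log(1+\sqrt2)$, and $J$ ranges over a fixed compact interval in $(0,\infty)$. Positive constants $c,C$ depend only on this interval, and $A\asymp B$ means $cB\le A\le CB$.

\begin{theorem}
\label{thm:main}
For every mechanism $\M$ in the plane, the torus or the band,
\begin{equation}
\varphi_\M\asymp\min\big(r(\M),\,|J-J_c|^{-1}\big)^{7/8},
\label{eq:main}
\end{equation}
uniformly in $J$, $L$ and $\M$. In the plane at $J=J_c$, $\varphi_\M=\infty$. The upper bound is attained by cutting off a single unit of least depth.
\end{theorem}

All radii below are powers of two, and so is the correlation length $\xi\asymp|J-J_c|^{-1}$, which is fixed in Appendix~\ref{app:known}. Take a vertex $v$ of depth $r$. Let $B_R$ be the subgraph of vertices within sup-distance $R\le L/8$ of $v$. It is a square, possibly truncated by a surface. Let $\partial B_R$ be the set of its vertices that have a neighbour outside it, and let $\G_R$ be the $\sigma$-algebra generated by the spins on $\partial B_R$ and outside $B_R$. For a product $u$ of variables $u_e$ over some edges at $v$, put
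\[
X_R=\av{u\,|\,\G_R}-\av{u},\qquad\lambda(R)=\frac{\min(r,R)}{R^2}.
\]
The proof rests on two estimates. The first limits the influence of distant spins on the edges at $v$.

\begin{proposition}
\label{prop:screen}
If $R\le\xi$, then $\|X_R\|_\infty\le C\lambda(R)$. If $R\ge\xi$, then $\|X_R\|_2\le C\lambda(\xi)(\xi/R)^3$.
\end{proposition}

The second shows that, away from the surface, pair correlations feel an influence of this size.

\begin{proposition}
\label{prop:three}
Let $e$ be an edge at $v$ and let $256n\le\min(r,\xi)$. For $x\in B_n$ and $y\in B_{16n}\setminus B_{8n}$,
\[
\Cov(\sigma_x\sigma_y,\sigma_e)\ge c\,n^{-5/4}.
\]
\end{proposition}

Both are proved in the appendices. We also use the standard bound (Appendix~\ref{app:known})
\begin{equation}
\av{S_U^2}\le CR^4\min(R,\xi)^{-1/4}\qquad\text{if $U$ has diameter at most $32R$.}
\label{eq:second}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
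\emph{Upper bound.} We may assume $L\ge128$, since $D\le L^2$. Cut off a unit $v$ of depth $r=r(\M)$. At most four edges are removed. By Eqs.~\eqref{eq:sandwich} and \eqref{eq:reweight}, it suffices to bound $|\Cov(F,u)|$ for Lipschitz $F$ and $u$ as above.

Let $\G_{1/2}$ be generated by all spins. On a finite graph, if $R_*$ is the largest radius not exceeding $L/8$, let $\G_{2R_*}$ be trivial. Put $F_R=\av{F|\G_R}$. By orthogonality of martingale increments,
\begin{equation}
|\Cov(F,u)|=\Big|\sum_R\av{(F_R-F_{2R})(X_R-X_{2R})}\Big|\le\sum_R\|F_R-F_{2R}\|_2\,\|X_R\|_2 .
\end{equation}
In the plane there is no remainder term, because $X_R\to0$ in $L^2$.

Let $U$ be the set of spins not fixed by $\G_{2R}$. The functions $S_U/2+F$ and $S_U/2-F$ are both increasing in these spins, so by FKG their conditional covariance is nonnegative (an argument of Newman \cite{Newman}). That is, $\Var(F|\G_{2R})\le\frac14\Var(S_U|\G_{2R})$. Averaging and using Eq.~\eqref{eq:second},
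\[
\|F_R-F_{2R}\|_2\le CR^2\min(R,\xi)^{-1/8}.
\]
Proposition~\ref{prop:screen} now gives
\begin{equation}
|\Cov(F,u)|\le C\sum_{R\le\min(r,\xi)}R^{7/8}+C\sum_{r<R\le\xi}rR^{-1/8}+C\min(r,\xi)\,\xi^{-1/8}\sum_{R>\xi}\frac{\xi}{R}.
\label{eq:sum}
\end{equation}
The sums are geometric, and each of the three terms is at most $C\min(r,\xi)^{7/8}$.

\emph{Lower bound.} Take any cut, an edge $e$ that it severs, and an endpoint $v$ of $e$. The depth of $v$ is at least $r(\M)$. Let $n\ge2$ satisfy $256n\le\min(r(\M),\xi)$. Let $S$ be the sum of the even spins in $B_{16n}\setminus B_{n/2}$. Every term in the expansion of $\Cov(S^2,\sigma_e)$ is nonnegative, and Proposition~\ref{prop:three} applies to at least $cn^4$ of them. Hence
\[
\Cov(S^2,\sigma_e)\ge c\,n^{11/4}.
\]
To obtain a Lipschitz function, replace $z^2$ by $\psi(z)=z^2-(|z|-T)_+^2$, which is even, convex and has slope at most $2T$. The sum $S$ is $\G_{n/2}$-measurable. By Proposition~\ref{prop:screen}, Lebowitz' inequality $\av{S^4}\le3\av{S^2}^2$ and Eq.~\eqref{eq:second},
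\[
\big|\Cov\big((|S|-T)_+^2,\sigma_e\big)\big|\le\frac Cn\,\frac{\av{S^4}}{T^2}\le\frac{Cn^{13/2}}{T^2}.
\]
Choose $T=Kn^{15/8}$ with $K$ a large constant. Then $\Cov(\psi(S),\sigma_e)\ge c\,n^{11/4}$. The function $F=\psi(S)/(4T)$ is Lipschitz, ferromagnetic and depends on one sublattice. Eqs.~\eqref{eq:sandwich} and \eqref{eq:allcuts} give
\[
D(\pi,\pi^{cut})\ge c\,n^{11/4-15/8}=c\,n^{7/8}.
\]
Take the largest admissible $n$, or let $n\to\infty$ in the critical plane.

If no $n$ is admissible, we only need $D\ge c$. Write $e=\{x,v\}$, let $y\ne x$ be another neighbour of $v$, and use $F=\sigma_x\sigma_y/2$. In the random-cluster representation, with probability at least $c$ the edge $\{v,y\}$ is open and all edges at $x$ other than $e$ are closed. Then $e$ decides whether $x$ and $y$ are connected. Conditioning on all edges but $e$ and using FKG gives $\Cov(F,\sigma_e)\ge c$.
\end{proof}

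\subsection{Integrated information and the boundary of a system}

IIT places the boundary of a system around its most integrated subset. Following \cite{AD}, we compare subsets through $\varphi_\M$. Theorem~\ref{thm:main} immediately gives the following.

\begin{corollary}
\label{cor}
Consider the torus and the band with $N=L^2$ units.

(a) The whole torus has $\varphi\asymp N^{7/16}$ when $|J-J_c|\le1/L$. Along a sequence of tori with couplings in the fixed interval, $\varphi\to\infty$ if and only if $L\to\infty$ and $J\to J_c$.

(b) The whole band has $\varphi\asymp1$, uniformly in $L$ and $J$.

(c) At $J=J_c$, the units of the band of depth at least $L/4$ form a mechanism with $\varphi_\M\asymp N^{7/16}$. Every mechanism that maximizes $\varphi_\M$ has depth at least $cL$.
\end{corollary}

The torus and the band have the same units and differ in a single row of couplings. At criticality, removing that row lowers the integration of the whole from order $N^{7/16}$ to order one.

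\section{Discussion}

The link between criticality and divergent integration found in \cite{AD} survives fluctuations, with a different exponent. On the ordered side, $\varphi$ has the order of $dm/dJ$ both in mean field theory and in the plane, where $m\asymp(J-J_c)^{1/8}$ \cite{Yang}. On the disordered side the two differ more sharply. The mean field formula gives zero there, whereas in the plane $\varphi$ diverges with the same exponent $7/8$. No unit changes its mean under any cut, so this integration is carried entirely by correlations.

Equation~\eqref{eq:sum} explains the role of depth. The collective fluctuations of a critical region of radius $R$ involve about $R^{15/8}$ units. A cut in the bulk biases them by $R^{-1}$, so the largest available scale dominates. A cut at the surface biases them by at most $R^{-2}$. Because $2>15/8$, the smallest scales then dominate, and the outermost unit can be detached at bounded cost. Comparing rates of divergence does single out an integrated part of the band, but this part does not reach the physical surface. The excluded margin is proportional to the size of the system.

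\section{Conclusion}

For the planar Ising model, the dependence of $\varphi$ on coupling, size and position reduces, up to constants, to one length: the smaller of the correlation length and the depth. In this model criticality is necessary for integration to grow with size, and it is not sufficient when the system has a free surface.

Several questions remain open. Our lower bounds and the planar exponent are proved for cuts that remove couplings. White noise on a lattice drives the system out of equilibrium, and for it we have only Theorem~\ref{thm:d}(a). In $d\ge3$ we prove divergence from the ordered side without identifying the exponent. Estimates up to constants cannot rank mechanisms of comparable depth. Finally, a free surface represents a system that is not coupled to its surroundings. It would be interesting to know which environments allow a body's integration to diverge all the way to its surface.

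\appendix

\section{Random-cluster estimates}
\label{app:known}

We write $\PP$ for probability and expectation in the random-cluster model with cluster weight $2$ and edge parameter $p$, and $\omega_e\in\{0,1\}$ for the state of an edge. Giving each cluster an independent sign produces the Ising model. In this coupling $\av{\sigma_x\sigma_y}=\PP(x\lr y)$, and given the spins, edges are open independently with probabilities $pu_e$. In particular $\Cov(F,\omega_e)=\frac p2\Cov(F,\sigma_e)$ for any function $F$ of the spins. Conditionally on any set of edges, the remaining edges follow a random-cluster measure, which satisfies FKG and increases with the conditioning \cite{Gr}.

Let $\PP^1_B$ and $\PP^0_B$ be the measures on a ball $B$ with $\partial B$ wired and free. The mixing rate at $v$,
\[
\Delta_v(R)=\max_{e\ni v}\big(\PP^1_{B_R}[\omega_e]-\PP^0_{B_R}[\omega_e]\big),
\]
is nonincreasing in $R$. Let $\Delta(R)$ be its value for the full square $\Lambda_R=[-R,R]^2$. Let $Q_R=[-R,R]\times[0,R]$ be the ball about a surface vertex, so that $\partial Q_R$ consists of three sides, and put $\alpha(R)=\PP^1_{Q_R}(0\lr\partial Q_R)$.

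A \emph{shell} is the set of edges of $B_{2n}$ that are not in $B_n$. It is an annulus if $B_{2n}$ is a full square, and a half annulus if $B_n$ meets the surface. A \emph{circuit} is an open loop around an annulus, or an open arc across a half annulus from surface to surface.

Let $\xi$ be the characteristic length of \cite{DM}, rounded down to a power of two. We use the following published results.
\begin{itemize}
\item[(K1)] $\xi\asymp|J-J_c|^{-1}$, and in the plane $\av{\sigma_0\sigma_x}\le e^{-c|x|/\xi}$ for $J<J_c$. This is the exact correlation length \cite{MW} together with \cite[Thm.~1.3]{DM}.
\item[(K2)] For rectangles of bounded aspect ratio and size at most a fixed multiple of $\xi$, crossing probabilities lie in $[c,1-c]$ under all boundary conditions on the rectangle \cite{DHN}, \cite[Thm.~1.3]{DGP}.
\item[(K3)] For $R\le\xi$, $\PP^1_{\Lambda_R}(0\lr\partial\Lambda_R)\asymp R^{-1/8}$ and $\Delta(R)\asymp R^{-1}$. See \cite{DHN,HS} at $J_c$, and \cite[Thms.~1.4 and 1.6(iii)]{DM} for stability below $\xi$.
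\item[(K4)] At $J_c$, $\alpha(R)\asymp R^{-1/2}$ \cite{DHN}. For $J>J_c$, the correlation of two surface spins of the free half plane tends, at large separation, to a limit that is at most $C(J-J_c)$ \cite{MW}.
\end{itemize}

We use (K2) through its usual consequences at scales $n\le C\xi$. Whatever the configuration outside it, a shell is uncrossed with probability at least $c$, and an annulus or half annulus contains a circuit with probability at least $c$. By FKG, arms can be extended and glued at constant cost. Thus $\alpha(2n)\asymp\alpha(n)$. Moreover, under any boundary conditions imposed at distance of order $n$, a vertex is connected to a given segment, of length and distance of order $n$, with probability of order $n^{-1/8}$ in the bulk and $\alpha(n)$ on the surface. Two surface vertices at distance of order $n$ are connected with probability of order $\alpha(n)^2$.

Connecting $x$ to $y$ requires an arm at each of them, and truncating a ball only makes an arm less likely. So (K3) gives $\av{\sigma_x\sigma_y}\le C\min(1+|x-y|,\xi)^{-1/4}$, and Eq.~\eqref{eq:second} follows.

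The next two lemmas adapt known bulk estimates (compare \cite[Sec.~2.4]{DM}) to the presence of a surface.

\begin{lemma}
\label{lem:far}
For $\xi\le R\le L/8$, $\Delta_v(R)\le C(\xi/R)^6\Delta_v(\xi)$.
\end{lemma}

\begin{proof}
Let $J<J_c$. We first show that
\begin{equation}
\PP^1_{\Lambda_R}(\Lambda_\xi\lr\partial\Lambda_R)\le Ce^{-cR/\xi}.
\label{eq:exp}
\end{equation}
For $|x|\ge8\xi$ let $a(x)$ be the probability in the plane that $\Lambda_{2\xi}\lr x+\Lambda_{2\xi}$. Gluing $k$ such connections with circuits gives $\av{\sigma_0\sigma_{kx}}\ge c_\xi(c\,a(x))^k$, where $c_\xi>0$ does not depend on $k$. Hence $a(x)\le Ce^{-c|x|/\xi}$ by (K1). Conditioning on all edges of $\Lambda_\xi$ and $x+\Lambda_\xi$ being open raises this probability by at most a constant factor, since conditioning on circuits in the two surrounding shells raises it more. Now merge $\Lambda_\xi$ into one spin. The left side of Eq.~\eqref{eq:exp} is at most its magnetization when $O(R/\xi)$ translates of $\Lambda_\xi$ covering $\partial\Lambda_R$ are fixed to $+1$. By GHS, this is at most the sum of the magnetizations produced by the translates separately, each of which is at most $Ca(x)$. This proves Eq.~\eqref{eq:exp}.

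The bound also holds in truncated balls. Under $\PP^1_{B_R}$, the conditional mean of $\omega_e$ is at most $\PP^0_{B_R}[\omega_e]$ if $B_\xi\not\lr\partial B_R$, and at most $\PP^1_{B_\xi}[\omega_e]$ otherwise. Hence $\Delta_v(R)\le Ce^{-cR/\xi}\Delta_v(\xi)$.

Let $J>J_c$. By duality and Eq.~\eqref{eq:exp}, a bulk rectangle of fixed shape and size $n\ge\xi$ is crossed with probability at least $1-Ce^{-cn/\xi}$, under any boundary conditions at distance of order $n$. Combine this with (K2) and FKG along a chain of rectangles of doubling sizes. We find that the surface is connected to any height $h\ge\xi$, within a strip of width of order $h$, with probability at least $c$, whatever happens outside the strip.

It follows that an annulus or half annulus of radius $n\ge K\xi$ contains a circuit with conditional probability at least $1-2^{-6}$, if $K$ is large. For an annulus this is immediate. In a half annulus, place $k$ disjoint strips of width of order $n/k$ in the middle of each leg. With probability at least $1-2(1-c)^k$, both legs contain a connection from the surface to height $n/k$. For fixed $k$, crossings of bulk rectangles join all such connections with probability tending to one as $K\to\infty$.

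All shells between $B_\xi$ and $\partial B_R$, with at most one exception, are annuli or half annuli. So under $\PP^0_{B_R}$ one of them contains a circuit, except with probability $C(\xi/R)^6$. The conditional mean of $\omega_e$ is at least $\PP^1_{B_R}[\omega_e]$ if there is such a circuit, and at least $\PP^0_{B_\xi}[\omega_e]$ otherwise. The lemma follows.
\end{proof}

\begin{lemma}
\label{lem:arm}
For $n\le R\le\xi$, $\alpha(R)\le C(n/R)^{1/2}\alpha(n)$.
\end{lemma}

\begin{proof}
For $J\le J_c$ we have $\alpha(R)\le\alpha(n)\,\PP^1_{Q_R}(Q_n\lr\partial Q_R)$. The last factor is at most its critical value, which is at most $C(n/R)^{1/2}$ by (K4) and gluing.

For $J>J_c$, monotonicity gives $\alpha(n)\ge cn^{-1/2}$. To bound $\alpha(R)$ for large $R$, raise the coupling to $J'=J_c+C/R\ge J$, whose correlation length is of order $R$. At $J'$, chains of rectangles as in the previous proof join arms of length $R$ from two distant surface vertices at constant cost. Their correlation is therefore at least $c\,\alpha(R)^2$, and (K4) gives $\alpha(R)^2\le C/R$.
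\end{proof}

\section{Influence across scales}

\subsection{Arbitrary boundary spins}

The mixing rate compares only the wired and free boundary conditions. We extend it to arbitrary boundary spins through a Harnack inequality, versions of which are known at criticality \cite{Wu}.

\begin{lemma}
\label{lem:harnack}
Let $8n\le\min(\xi,L/8)$, and let $u$ be a product of variables $u_e$ over edges at $v$. As the spins $\zeta$ on $\partial B_{8n}$ vary, $\av{u}^\zeta_{B_{8n}}$ varies by at most $C\Delta_v(n)$.
\end{lemma}

\begin{proof}
Fix spins $\eta$ on $\partial B_n$, and consider the edges of $B_{8n}$ that are not in $B_n$. Their partition function is a constant times $\PP(\mathcal E)$. Here all of $\partial B_n\cup\partial B_{8n}$ is wired, and $\mathcal E$ is the event that no open lattice path joins two boundary spins of opposite sign.

Let $\mathcal E_\eta$ forbid only such paths within $B_{2n}$, and $\mathcal E_\zeta$ only such paths that use no edge of $B_{4n}$. Then $\mathcal E\subset\mathcal E_\eta\cap\mathcal E_\zeta$. Conversely, $\mathcal E$ holds if these two events hold and the first and third shells are uncrossed. All these events are decreasing, so $\PP(\mathcal E)\ge c\,\PP(\mathcal E_\eta)\PP(\mathcal E_\zeta)$.

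Let $b$ be the probability of $\mathcal E_\eta$ given that all edges outside $B_{4n}$ are closed. Then $\PP(\mathcal E_\eta|\mathcal E_\zeta)\le b$. Revealing the clusters of $\partial B_{4n}$ shows that $\mathcal E_\eta$ has probability at least $b$ given that the middle shell is uncrossed, so $\PP(\mathcal E_\eta)\ge cb$. Altogether $\PP(\mathcal E)\asymp\PP(\mathcal E_\eta)\PP(\mathcal E_\zeta)$. The laws of $\eta$ under any two choices of $\zeta$ are therefore within a constant factor of each other.

Since $u$ is a polynomial in the spins with nonnegative coefficients, Griffiths' inequality gives $g(\eta)=\av{u}^+_{B_n}-\av{u}^\eta_{B_n}\ge0$. Hence
\[
0\le\av{u}^+_{B_n}-\av{u}^\zeta_{B_{8n}}=\av{g}^\zeta_{B_{8n}}\le C\av{g}^+_{B_{8n}}\le C\big(\av{u}^+_{B_n}-\av{u}^{\rm free}_{B_n}\big).
\]
If $u$ involves $k$ edges, then $p^k\av{u}$ is the probability that all of them are open. A monotone coupling of $\PP^0_{B_n}$ and $\PP^1_{B_n}$ gives, for every radius $n$,
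\begin{equation}
\av{u}^+_{B_n}-\av{u}^{\rm free}_{B_n}\le C\Delta_v(n),
\label{eq:plusfree}
\end{equation}
which completes the proof.
\end{proof}

\subsection{Transferring influence to a pair correlation}

Consider the random-cluster measure on a finite graph that contains four consecutive shells $A_1,\dots,A_4$ of radii at most $\xi$. They are all annuli or all half annuli, and may be numbered outwards or inwards. Let $I_0,\dots,I_4$ be the boundaries of the corresponding balls, in the same order. Let $W_j$ be the set of all edges that come after $I_j$, so that $A_j=W_{j-1}\setminus W_j$.

Let $f$ be an increasing function that depends on $W_0$ only through which vertices of $I_0$ are joined by open paths in $W_0$. Put
\[
\theta_j=\PP[f\,|\,W_j\text{ open}]-\PP[f\,|\,W_j\text{ closed}].
\]

\begin{lemma}
\label{lem:transfer}
Let $x$ lie on or before $I_0$, and $y$ on or after $I_3$. Suppose that $\PP(x\lr I_1,\ y\lr I_2\,|\,\omega_{A_2})\ge a$ for every configuration of $A_2$. Then
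\[
\theta_0\,\Cov(f,1_{x\lr y})\ge c\,a\,\theta_4^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\PP[f]=0$ and, since $\theta_4\le\theta_0$, that $\theta_0>0$.

Put $b=\PP[f|W_3\text{ closed}]$. The conditional mean of $f$ given $W_3$ is always at least $b$. With probability at least $c$ there is a circuit in $A_4$. Given the last such circuit and everything after it, the mean of $f$ is the same as if all those later edges were open. It is therefore at least $\PP[f|W_4\text{ open}]\ge b+\theta_4$. Averaging gives
\begin{equation}
b\le-c\,\theta_4 .
\label{eq:b}
\end{equation}

Let $\mathcal D=\{I_0\not\lr I_3\}$. If $\mathcal D$ fails, both arms in the hypothesis occur, and $A_1$ and $A_3$ contain circuits, then $x\lr y$. By FKG there is a constant $c_0>0$ such that
\[
g:=\frac{\PP(x\lr y\,|\,\omega_{A_2})}{c_0\,a}\ge\PP(\mathcal D^c\,|\,\omega_{A_2}).
\]
For $s>0$ put $h=(s-g)_+$. The functions $g$ and $g+h=\max(g,s)$ are increasing, and $h$ is decreasing. Applying FKG first conditionally on $A_2$, and then to $f$ and $g+h$,
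\begin{equation}
\frac{\Cov(f,1_{x\lr y})}{c_0\,a}\ge\Cov(f,g)\ge-\PP[fh].
\label{eq:fh}
\end{equation}

We split $\PP[fh]$ according to $\mathcal D$. Both $h$ and $\mathcal D$ are determined by $W_0$, and $\PP[f|\omega_{W_0}]\le\theta_0$. So
\[
\PP[fh1_{\mathcal D^c}]\le\theta_0\,\PP[h1_{\mathcal D^c}]\le\theta_0\,\PP[hg]\le\theta_0s^2 .
\]
Next reveal $W_3$ and all edges touching the clusters of $I_3$. This determines $\mathcal D$. On $\mathcal D$, closing all revealed edges changes neither $f$ nor the law of the other edges, so the conditional mean of $f$ is at most $b$. Conditional FKG gives $\PP[fh1_{\mathcal D}]\le b\,\PP[h1_{\mathcal D}]$. When $A_2$ is uncrossed, $\mathcal D$ holds and $h=s$, so $\PP[h1_{\mathcal D}]\ge cs$. With Eq.~\eqref{eq:b},
\[
-\PP[fh]\ge c\,\theta_4s-\theta_0s^2 .
\]
Take $s=c\,\theta_4/(2\theta_0)$ in Eq.~\eqref{eq:fh}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
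Number the shells between $B_n$ and $B_{16n}$ outwards and take $f=\omega_e$. Then $\theta_0=\Delta(n)$ and $\theta_4=\Delta(16n)$ are both of order $1/n$, and we may take $a=cn^{-1/4}$, by (K3) and gluing. Lemma~\ref{lem:transfer} gives $\Cov(\omega_e,1_{x\lr y})\ge cn^{-5/4}$, and this covariance equals $\frac p2\Cov(\sigma_x\sigma_y,\sigma_e)$. In the plane, apply this in large boxes with merged boundary and pass to the limit.
\end{proof}

\section{Influence near a free surface}

\subsection{Two surface spins}

For four spins in cyclic order on the outer face of a planar zero-field Ising model, the Pfaffian identity of \cite{GBK} reads
\begin{equation}
\av{\sigma_1\sigma_2\sigma_3\sigma_4}=K_{12}K_{34}-K_{13}K_{24}+K_{14}K_{23},\qquad K_{ij}=\av{\sigma_i\sigma_j}.
\label{eq:pf}
\end{equation}
We use it to bound a boundary influence by a quantity that telescopes along the surface. Surface vertices are labelled by their first coordinate.

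\begin{lemma}
\label{lem:pf}
For $8s\le R\le\xi$, with $s$ a power of two,
\[
\av{\sigma_0\sigma_s}^+_{Q_R}-\av{\sigma_0\sigma_s}^{\rm free}_{Q_R}\le C\,\frac sR\,\alpha(R)^2 .
\]
\end{lemma}

\begin{proof}
Work in the free model on $Q_\rho$, where $\rho=R/2$. Let $g_0,\dots,g_H$ be the path along its outer face from $(-\rho/2,0)$ to $(-\rho,0)$ and then along $\partial Q_\rho$ to $(\rho,0)$. Let $K^k$ denote pair correlations conditioned on $\sigma_{g_0}=\dots=\sigma_{g_k}$. This conditioning is a limit of strong couplings along the path, so Eq.~\eqref{eq:pf} applies to it. Put $m^k_a=K^k_{ag_0}$.

Take surface vertices $a<b$ in $[-\rho/4,\rho/4]$, and write $g=g_k$, $z=g_{k+1}$. Passing from $k$ to $k+1$ reweights the measure by $1+\sigma_g\sigma_z$. Thus $m_a^{k+1}=(K^k_{ga}+K^k_{az})/(1+K^k_{gz})$, and likewise for $b$. Since $g,a,b,z$ are in cyclic order, Eq.~\eqref{eq:pf} gives
\[
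K^{k+1}_{ab}-K^k_{ab}=\frac{K^k_{ga}K^k_{bz}-K^k_{gb}K^k_{az}}{1+K^k_{gz}}=m_a^km_b^{k+1}-m_b^km_a^{k+1}.
\]
Write the right side as $P-P'$. By Griffiths' inequality, $P'\le P\le m_a^Hm_b^H\le C\alpha(R)^2$. Use $P-P'\le P\log(P/P')$ and sum over $k$:
\begin{equation}
K^H_{ab}-K^0_{ab}\le C\alpha(R)^2\,\big(\ell(b)-\ell(a)\big),\qquad\ell(a)=\log\frac{m_a^H}{m_a^0}.
\end{equation}

By gluing, $m_a^H\asymp\alpha(R)$ and $m_a^0\asymp\alpha(R)^2$ throughout $[-\rho/4,\rho/4]$. So $\ell$ varies by at most $C$ there. Divide this interval into pieces of length $s$. On one of them, say $[a,a+s]$, the increment of $\ell$ is at most $Cs/R$.

The translate $a+Q_R$ contains $Q_\rho$. By Griffiths' inequality, its plus and free correlations of $\sigma_a\sigma_{a+s}$ both lie between $K^0_{a,a+s}$ and $K^H_{a,a+s}$. Translating back proves the lemma.
\end{proof}

\subsection{The mixing rate at a given depth}

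\begin{lemma}
\label{lem:surface}
If $v$ has depth $r$ and $R\le\min(\xi,L/8)$, then $\Delta_v(R)\le C\min(r,R)/R^2$.
\end{lemma}

\begin{proof}
By (K3) and monotonicity, $\Delta_v(R)\le C/\min(r,R)$. This suffices if $R<32r$, so assume $R\ge32r$. Centre the half boxes $Q_n$ at the surface vertex nearest to $v$. Then $Q_R\subset B_R$.

Let $\Gamma$ be the density of $\PP^1_{Q_R}$ with respect to $\PP=\PP^0_{Q_R}$. It is proportional to $2^{-k}$, where $k$ counts the clusters that meet $\partial Q_R$, so it is increasing. Put
\[
\kappa(n)=\PP[\Gamma\,|\,Q_n\text{ open}]-\PP[\Gamma\,|\,Q_n\text{ closed}].
\]
We claim that
\begin{equation}
\kappa(n)\le C(n/R)^2\qquad(n\le R/8).
\label{eq:kappa}
\end{equation}
Conditioning on a circuit in the shell around $Q_n$ gives $1=\PP[\Gamma]\ge c\,\PP[\Gamma|Q_n\text{ open}]$, so $\kappa(n)\le C$. This settles the case $n>R/128$.

For $n\le R/128$, number the shells between $Q_{16n}$ and $Q_n$ inwards. Apply Lemma~\ref{lem:transfer} with $f=\Gamma$, the surface vertices $x=16n$ and $y=0$, and $a=c\,\alpha(n)^2$. Here $\theta_0=\kappa(16n)$ and $\theta_4=\kappa(n)$. Also
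\[
\Cov(\Gamma,1_{x\lr y})\le\av{\sigma_x\sigma_y}^+_{Q_R}-\av{\sigma_x\sigma_y}^{\rm free}_{Q_R},
\]
since the plus correlation counts connections through the wiring as well. Lemmas~\ref{lem:pf} and \ref{lem:arm} then give
\[
\kappa(n)^2\le C\,\kappa(16n)\,\frac nR\,\frac{\alpha(R)^2}{\alpha(n)^2}\le C\,\kappa(16n)\,(n/R)^2 .
\]
In terms of $q(n)=\kappa(n)(R/n)^2$ this reads $q(n)^2\le Cq(16n)$. By downward induction $q$ is bounded, which proves Eq.~\eqref{eq:kappa}.

Now choose $n$ with $2r\le n<4r$, and work in the free Ising model on $Q_R$. Let $\tilde\Gamma$ be the indicator that all spins of $\partial Q_R$ agree, normalized to have mean one. Its conditional mean given the edges is $\Gamma$. Let $Y$ be its conditional mean given the spins of $Q_n$. Since $\tilde\Gamma$ is a polynomial with nonnegative coefficients, Griffiths' inequality gives $Y\le\PP[\Gamma|Q_n\text{ open}]\le1+\kappa(n)$. As $\av{Y}=1$, it follows that $\av{|Y-1|}\le2\kappa(n)$.

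For an edge $e$ at $v$, put $X=\av{u_e|\G_{n/4}}-\av{u_e}$, or $X=u_e-\av{u_e}$ if $n<32$. This depends only on spins in $Q_n$, and $\|X\|_\infty\le C/r$ by Lemma~\ref{lem:harnack} and (K3). Therefore
\[
\PP^1_{Q_R}[\omega_e]-\PP^0_{Q_R}[\omega_e]=p\,\Cov(\tilde\Gamma,u_e)=p\,\av{(Y-1)X}\le\frac{C\kappa(n)}{r}\le\frac{Cr}{R^2}.
\]
Since $Q_R\subset B_R$, the same bound holds for $\Delta_v(R)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:screen}]
For $8\le R\le\xi$, Lemmas~\ref{lem:harnack} and \ref{lem:surface} give $\|X_R\|_\infty\le C\Delta_v(R/8)\le C\lambda(R)$. For $R<8$ the bound is trivial.

For $R\ge\xi$ we have $\|X_R\|_\infty\le\|X_\xi\|_\infty\le C\lambda(\xi)$. Griffiths' inequality and Eq.~\eqref{eq:plusfree} give the one-sided bound $X_R\le C\Delta_v(R)$. Since $X_R$ has mean zero, Lemmas~\ref{lem:far} and \ref{lem:surface} give $\|X_R\|_1\le C(\xi/R)^6\lambda(\xi)$. Finally, $\|X_R\|_2^2\le\|X_R\|_1\|X_R\|_\infty$.
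\end{proof}

\end{document}
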